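# The Limits of Best-of-Both-Worlds Learning in Two-Player Zero-Sum Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-armed bandits, Tsallis-INF has minimax-optimal regret and also logarithmic regret on every stochastic instance, with or without ties. Ito, Luo, Tsuchiya, and Wu (2025) extended this guarantee to self-play in zero-sum games whose only equilibrium is pure. For all other games their bound contains a $\sqrt T$ term. We show that no algorithm with $O(\sqrt T)$ worst-case regret can remove this term in general, even a centralized one, and we characterize the games on which it is forced. On each of them, including a $2\times2$ game with a pure equilibrium, the best regret compatible with a worst-case guarantee of $K\sqrt T$ is $\sqrt T e^{-\Theta(K^2)}$, up to an additive logarithm.

We then study games whose extreme equilibria are all pure, where this obstruction is absent. Standard Tsallis-INF still fails there: on a $2\times2$ game with weakly dominant actions, its regret is $T^{(15-\sqrt{170})/12+o(1)}$. We determine the worst regret exponent over this class for every learning rate $\alpha/\sqrt t$ with $\alpha\le1/2$. The regret is logarithmic on the whole class if and only if $\alpha\le1-1/\sqrt2$.

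## 1 Introduction

When two no-regret learners play a zero-sum game, the sum of their regrets measures how far their average play is from equilibrium (Freund and Schapire, 1999). Under bandit feedback, this sum is of order $\sqrt T$ in the worst case. One would like an algorithm that keeps this guarantee and does much better on each fixed game.

With a single player, Tsallis-INF does both (Zimmert and Seldin, 2021). Its first analysis required a unique optimal arm, but Ito (2021) showed that this assumption is unnecessary.

Ito et al. (2025) analyzed two copies of Tsallis-INF playing each other and proved a regret bound of the form $c_1\log T+\sqrt{c_2T}$. The coefficient $c_2$ vanishes when a pure-strategy Nash equilibrium (PSNE) is the only equilibrium. Their lower bound is logarithmic, so it does not say whether the second term is ever needed. The single-player case suggests that the term should at least disappear whenever a PSNE exists. We therefore ask: *on which games can the $\sqrt T$ term be removed without giving up the worst-case guarantee, and does Tsallis-INF remove it there?*

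Our results are as follows.

- Call a game *closed* if deleting the actions that no equilibrium uses creates no new equilibria. On every game that is not closed, every algorithm with $O(\sqrt T)$ worst-case regret has regret $\Omega(\sqrt T)$. Any polynomial improvement on such a game raises the worst case to $\Omega(\sqrt{T\log T})$. Both the trade-off and the class of games are tight. See Section 3.

- The analogue of a bandit with several optimal arms is a game whose extreme equilibria are all pure. Such games are closed, yet Tsallis-INF can have polynomial regret on them. We find the exact worst-case exponent in terms of the learning rate and the value of the game. With the tuning of Ito et al. (2025), every exponent in $[(15-\sqrt{170})/12,\,7/24)$ occurs in a $2\times2$ game. See Sections 4.1 and 4.2.

- A smaller learning rate repairs this failure. Among the rates $\alpha/\sqrt t$ with $\alpha\le 1/2$, the regret is $O(\log T)$ on all such games exactly when $\alpha\le1-1/\sqrt2\approx0.293$. See Section 4.3.

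**Related work.** The closest work is Ito et al. (2025), whose model and regret we use. Our results agree with their formal statements and show that the uniqueness behind their logarithmic bound is essential.

The other lower bounds we know for this model concern different criteria. Abe et al. (2026) study the cumulative duality gap, which is at least the regret. They prove a minimax $\sqrt T$ lower bound, a logarithmic lower bound on fixed games, and exact asymptotics for Thompson sampling under a unique equilibrium. Maiti et al. (2023) study sample complexity. Jiang and Zhang (2026) estimate an equilibrium with bias $\varepsilon$ from $\tilde O(1/\varepsilon)$ samples, without assuming uniqueness. Ito et al. (2026) and Zhang (2026) measure regret against maximin values when the opponent is adversarial. Our $\sqrt T$ bound concerns external pseudo-regret on one fixed game, and it holds even if the players cooperate.

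Auer and Chiang (2016) proved best-of-both-worlds impossibilities for one player, for notions stronger than pseudo-regret. For pseudo-regret there is no such impossibility with one player. Our lower bound is in the spirit of the constrained risk inequality of Brown and Low (1996), the logarithmic price of adaptation of Lepski (1990), and the results of Hirano and Porter (2012) on nondifferentiable functionals.

For single-player Tsallis-INF, Ito (2021) and Jin et al. (2023) handle multiple optimal arms. Zhan et al. (2025, 2026) analyze its iterates with Lyapunov functions and obtain polynomial error bounds whose exponents depend on the learning rate. The preprint arXiv:2612.42828 derives a Markov limit in logarithmic time. Our analysis shares these viewpoints. The effect we find needs two players: the estimation noise of one shrinks the gap seen by the other.

## 2 Preliminaries

**Notations.** We write $\mathcal P_m$ for the probability simplex, $x(B)=\sum_{i\in B}x(i)$, and $\mathbf E_t$ for expectation given the history before round $t$. Positive constants $c,C$, and those hidden by $O(\cdot)$, may change from line to line. They may depend on the game and on other fixed parameters, but not on time.

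**Two-Player Zero-Sum Games.** Fix a game $A\in(-1,1)^{m\times n}$ with value $v$, in which the row player maximizes. The duality gap is
$$\operatorname{DGap}_A(x,y)=\max_i(Ay)(i)-\min_j(A^\top x)(j).$$
Let $I$ and $J$ be the sets of rows and columns used by some equilibrium. We need two classical facts.

First, by strict complementarity (Goldman and Tucker, 1956), there are an equilibrium $(x_\star,y_\star)$ with supports $I,J$ and a number $\Delta_{\min}>0$ such that $(Ay_\star)(i)\le v-\Delta_{\min}$ for $i\notin I$ and $(A^\top x_\star)(j)\ge v+\Delta_{\min}$ for $j\notin J$. Hence
$$\operatorname{DGap}_A(x,y)\ge x_\star^\top Ay-x^\top Ay_\star\ge\Delta_{\min}\big(x(I^c)+y(J^c)\big).\tag{1}$$

Second, in any fixed matrix game, the $\ell_1$ distance from $(x,y)$ to the set of equilibria is at most a constant times the duality gap (Hoffman, 1952).

**Learning with Bandit Feedback.** In round $t$, the players independently draw $i_t\sim x_t$ and $j_t\sim y_t$. Each sees only its own action and an outcome $r_t\in[-1,1]$ with conditional mean $A(i_t,j_t)$. Outcomes are *binary* if $r_t\in\{-1,1\}$. The pseudo-regrets are
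$$\mathrm{Reg}_T=\max_x\mathbf E\sum_{t=1}^T(x-x_t)^\top Ay_t,\qquad \mathrm{Reg}'_T=\max_y\mathbf E\sum_{t=1}^Tx_t^\top A(y_t-y).$$
With $\bar x_T,\bar y_T$ the average strategies, the total regret is
$$\mathcal R_T(A)=\mathrm{Reg}_T+\mathrm{Reg}'_T=T\operatorname{DGap}_A(\mathbf E\bar x_T,\mathbf E\bar y_T).\tag{2}$$
A *centralized* algorithm draws $(i_t,j_t)$ from any distribution depending on the full history. Its total regret is the last expression in (2), with $x_t,y_t$ the marginals. Every pair of uncoupled learners is a special case.

**Tsallis-INF Algorithm.** For $\alpha\in(0,1/2]$ and $\eta_t=\alpha/\sqrt t$, the row player uses
$$x_t=\operatorname*{arg\,min}_{x\in\mathcal P_m}\Big\{\sum_{s<t}\hat\ell_s^\top x-\frac2{\eta_t}\sum_i\sqrt{x(i)}\Big\},\qquad \hat\ell_s(i)=\frac{\mathbf 1[i_s=i](1-r_s)}{x_s(i)}.\tag{3}$$
The column player does the same with losses $1+r_s$. Ito et al. (2025) take $\alpha=1/2$, and their Theorem 1 gives $\mathrm{Reg}_T=O(\sqrt{mT})$ against any opponent. An $O(\sqrt T)$ guarantee holds for every fixed $\alpha$ (Lemma 3).

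## 3 The Price of Worst-Case Optimality in General Zero-Sum Games

The following property determines whether the $\sqrt T$ term is necessary.

**Definition 1.** The game $A$ is *closed* if every equilibrium of its restriction to $I\times J$ is an equilibrium of $A$.

Assume binary outcomes. Let $\mathcal V_T(A,K)$ be the infimum of $\mathcal R_T(A)$ over all centralized algorithms that satisfy
$$\mathcal R_T(G)\le K\sqrt T\qquad\text{for every }G\in[-1,1]^{m\times n}.$$
These algorithms may be designed with knowledge of $A$, $K$, and $T$.

**Theorem 1.** *For every game $A$ there are $c,C>0$ such that the following hold for all $T\ge C$ and $C\le K\le c\sqrt T$.*

*(a) If $A$ is not closed, then*
$$c\sqrt T\,e^{-CK^2}\ \le\ \mathcal V_T(A,K)\ \le\ C\sqrt T\,e^{-cK^2}+C\ln T.$$

*(b) If $A$ is closed, then $\mathcal V_T(A,K)\le C\ln^3T$.*

Suppose $A$ is not closed. Taking $K$ constant shows that any two learners with $O(\sqrt T)$ adversarial regret have total regret $\Theta(\sqrt T)$ on $A$. No choice of regularizer, estimator, or communication scheme avoids this. Regret $O(T^{1/2-\varepsilon})$ on $A$ requires $K=\Omega(\sqrt{\ln T})$, and $K$ of that order already permits regret $O(\ln T)$. The upper bounds use an algorithm tailored to $A$. They show that the lower bound has the right form and extends to no further game.

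The smallest example is
$$A=\begin{pmatrix}0&0\\ 1/2&-1/2\end{pmatrix}.$$
The row player stays out or enters, and after entry the column player concedes or fights. The equilibria are the pairs $(e_1,y)$ with $y(1)\le1/2$, so $(1,2)$ is the only PSNE. Deleting the second row makes every $y$ optimal, so the game is not closed. The tie in the first row is structural, since this is the normal form of a game tree with three distinct payoffs.

We prove the lower bound here and the upper bounds in Appendix B.

*Proof of the lower bound.* The restricted game has value $v$. After exchanging the players if necessary, there are a strategy $y^\circ$ and a row $i_0\notin I$ such that
$$(Ay^\circ)(i)\le v\quad(i\in I),\qquad b:=(Ay^\circ)(i_0)-v>0.$$
Let $f(j)=A(i_0,j)-v$ and $A_\delta=A-\delta\mathbf 1f^\top$. Fix $\delta_0\in(0,1]$ such that the entries of $A_\delta$ stay bounded away from $\pm1$ for $0\le\delta\le\delta_0$. Let $N$ count the rounds with $i_t\notin I$, and let $\mathbf E_\delta$ denote expectation under $A_\delta$.

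For any $x,y$ and $0\le\delta\le\delta_0$,
$$\max_i(A_\delta y)(i)\ge v+\max\{f^\top y,0\}-\delta f^\top y\ge v,\qquad x^\top A_\delta y^\circ\le v+2x(I^c)-\delta b.$$
Thus $\operatorname{DGap}_{A_\delta}(x,y)\ge\delta b-2x(I^c)$. Since $|f(j)|\le2$, inequality (1) also gives $\operatorname{DGap}_{A_\delta}(x,y)\ge\Delta_{\min}x(I^c)-4\delta$. Apply both bounds to the expected average strategies under $A_\delta$. The worst-case guarantee yields
$$\frac{\delta bT-K\sqrt T}{2}\le\mathbf E_\delta N\le\frac{K\sqrt T+4\delta T}{\Delta_{\min}}.\tag{4}$$
Take $\delta=2K/(b\sqrt T)$, so that $2\delta\le\delta_0$ when $K\le c\sqrt T$. By (4), $\mathbf E_\delta N\ge K\sqrt T/2$ and $\mathbf E_{2\delta}N\le CK\sqrt T$.

For a given action pair and outcome, let $\pi_0,\pi_1,\pi_2$ be the probabilities of that outcome under $A_0,A_\delta,A_{2\delta}$. Then $\pi_1=(\pi_0+\pi_2)/2$, so
$$\frac{\pi_1^2}{\pi_0\pi_2}=1+\frac{(\pi_2-\pi_0)^2}{4\pi_0\pi_2}\le1+C\delta^2.$$
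Given the history, the algorithm's action probabilities are the same in all three games. Every complete history $\omega$ therefore satisfies $P_\delta(\omega)^2\le e^{C\delta^2T}P_0(\omega)P_{2\delta}(\omega)$. Since $N\ge0$, the Cauchy–Schwarz inequality gives
$$(\mathbf E_\delta N)^2\le e^{CK^2}\,\mathbf E_0N\cdot\mathbf E_{2\delta}N.$$
Hence $\mathbf E_0N\ge cK\sqrt Te^{-CK^2}$. Finally, $\mathcal R_T(A)\ge\Delta_{\min}\mathbf E_0N$ by (1) and (2). ∎

The third game is needed because pseudo-regret constrains only expectations. Without it, an algorithm could make $\mathbf E_\delta N$ large through rare runs that are much rarer under $A$.

## 4 Games Whose Extreme Equilibria Are Pure

Call $A$ a *pure-block game* if every pair in $I\times J$ is a PSNE. Equivalently,
$$A(i,j)\ge v\ \text{ whenever }i\in I,\qquad A(i,j)\le v\ \text{ whenever }j\in J.\tag{5}$$
This class contains the games whose only equilibrium is pure, all stochastic bandits, and all games in which both players have weakly dominant actions. Pure-block games are closed, so Theorem 1 does not obstruct fast rates on them.

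To describe the regret of Tsallis-INF, put $\sigma=2\alpha^2(1-|v|)$ and $\sigma'=2\alpha^2(1+|v|)$, and define
$$Q(k,h)=k+\frac\sigma2k(k+1)-\frac h2+\frac{\sigma'}2h(h-1),$$
$$\lambda(\alpha,v)=\max\{2k+h:Q(k,h)\le0\},\qquad \beta(\alpha,v)=\max\Big\{0,\frac{4-\lambda(\alpha,v)}6\Big\}.$$
Maximizing a linear function over an ellipse gives
$$\lambda=\frac1{2\sigma'}-\frac2\sigma-\frac12+\frac12\sqrt{\Big(\frac4\sigma+\frac1{\sigma'}\Big)\Big(\frac{(2+\sigma)^2}\sigma+\frac{(1+\sigma')^2}{\sigma'}\Big)}.\tag{6}$$

### 4.1 Regret upper bound

**Theorem 2.** *Let both players run Tsallis-INF with $\alpha\in(0,1/2]$ in a pure-block game of value $v$. Then*
$$\max\{\mathrm{Reg}_T,\mathrm{Reg}'_T\}\le T^{\beta(\alpha,v)+o(1)}.$$
*If $\lambda(\alpha,v)>4$, both regrets are $O(\ln T)$.*

The usual potential for Tsallis-INF pays about $1/\sqrt t$ in every round in which a player mixes, even among optimal actions. Our proof in Appendix C uses that potential only in atypical states. Elsewhere it uses a product of powers of the two players' action probabilities.

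### 4.2 Regret lower bound

The exponent in Theorem 2 is attained with two actions per player.

**Theorem 3.** *Let $\alpha\in(0,1/2]$, $v\in[0,1)$, and $0<\delta<1+v$. If both players run Tsallis-INF with binary outcomes in*
$$A=\begin{pmatrix}v&v\\v&v-\delta\end{pmatrix},\tag{7}$$
*then both $\mathrm{Reg}'_T$ and $\mathcal R_T(A)$ equal $T^{\beta(\alpha,v)+o(1)}$.*

In (7), the first row and the second column are weakly dominant. Negative values are covered by $-A^\top$. The proof is in Appendix D.

The intuition is as follows. The second row is rarely played, so the column player is almost indifferent. Estimation noise then moves $W=y_t(2)^{-1/2}$ like a geometric Brownian motion in $\ln t$. The row player's gap is $\delta/W^2$, which lets $U=\sqrt{t\,x_t(2)}$ grow to about $W^2$. The column player feels a restoring force only when $U^2\approx\sqrt t\,W$. An excursion can thus reach $W\approx T^{1/6}$ and $U\approx T^{1/3}$, where it costs regret $T^{2/3}$. Along the way, $U^kW^h$ grows in mean at rate $Q(k,h)$, and this makes the probability of the excursion about $T^{-\lambda/6}$.

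### 4.3 A sharp threshold for the learning rate

**Corollary 1.** *Let both players run Tsallis-INF with $\alpha\in(0,1/2]$.*

*(a) The total regret is $O(\ln T)$ on every pure-block game if and only if $\alpha\le1-1/\sqrt2$.*

*(b) For $\alpha=1/2$, the total regret on (7) with $v=0$ and binary outcomes is $T^{\beta_0+o(1)}$, where $\beta_0=(15-\sqrt{170})/12\approx0.163$. Every exponent in $[\beta_0,7/24)$ occurs for some $v$. On every pure-block game the regret is $O(T^{7/24})$.*

*Proof.* If $0<k<h-1$, then $k(k+1)<h(h-1)$. Since $\sigma>0$ and $\sigma+\sigma'=4\alpha^2$, this gives
$$Q(k,h)<k-h/2+2\alpha^2h(h-1).$$
At $(k,h)=(1-1/\sqrt2,\,2+\sqrt2)$, the right side is nonpositive for $\alpha\le1-1/\sqrt2$, so $\lambda>4$. At $(3/8,3/2)$, it is nonpositive for $\alpha\le1/2$, so $\lambda>9/4$ always.

Conversely, $k(k+1)\ge-1/4$, so $Q(k,h)\le0$ implies
$$2k+h\le\frac\sigma4+(2+\sigma')h-\sigma'h^2\le\frac\sigma4+\frac{(2+\sigma')^2}{4\sigma'}.$$
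As $v\to1$, the last expression tends to $(1+2\alpha^2)^2/(4\alpha^2)$. This limit is below $4$ for $1-1/\sqrt2<\alpha\le1/2$, and it equals $9/4$ at $\alpha=1/2$.

Finally, (6) is continuous in $v$ and gives $\lambda(1/2,0)=(\sqrt{170}-7)/2$. All claims now follow from Theorems 2 and 3. ∎

If $A$ is constant on $I\times J$, then it is closed exactly when it is a pure-block game. For these games, a single uncoupled algorithm attains the fast side of Theorem 1.

**Corollary 2.** *Suppose $A$ is constant on $I\times J$, as happens whenever $|I|=1$ or $|J|=1$. If $A$ is closed, Tsallis-INF with $\alpha=1/4$ has self-play regret $O(\ln T)$. Otherwise, under binary outcomes, every algorithm with $O(\sqrt T)$ worst-case regret has $\mathcal R_T(A)=\Omega(\sqrt T)$.*

## 5 Conclusions

Ties are harmless for best-of-both-worlds learning with one player, but they create two obstacles in games. If the game is not closed, fast self-play is incompatible with the minimax rate. If it is a pure-block game, fast self-play is possible, but the constant in the learning rate decides whether Tsallis-INF achieves it.

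Our results determine the dependence on $T$ and do not optimize the game-dependent constants. Two questions remain open. Can one uncoupled algorithm with $O(\sqrt T)$ adversarial regret have polylogarithmic regret on all closed games at once? And what replaces $\beta$ for $\alpha>1/2$, or for the reduced-variance estimator of Zimmert and Seldin (2021)?

## A Technical Lemmas

For an action $a$ of either player, let $z_t(a)\ge1$ be its probability raised to the power $-1/2$. Let $\chi_t=1\mp r_t\in[0,2]$ be that player's realized loss, and define
$$\ell_t(a)=\mathbf E_t[\chi_t\mid a\text{ played}],\qquad s_t(a)=\alpha^2\mathbf E_t[\chi_t^2\mid a\text{ played}],\qquad g_t(a)=\ell_t(a)-\bar\ell_t.$$
Here $\bar\ell_t$ is the average of $\ell_t$ over that player's actions, with weights proportional to $z_t^{-3}$. We have $s_t(a)\le2\alpha^2\ell_t(a)$, with equality for binary outcomes.

A *block* $B$ is a nonempty set of actions of one player. Put
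$$Z_t(B)=\sum_{a\in B}z_t(a),\qquad g_t(B)=\sum_{a\in B}g_t(a),\qquad s_t(B)=\sum_{a\in B}s_t(a)\frac{z_t(a)^2}{Z_t(B)^2}.$$
For a process $M$, write $\mathcal LM=t(\mathbf E_tM_{t+1}-M_t)$. We often drop the index $t$.

All one-step estimates are for sufficiently large $t$. The variables $z_t(a)$ are bounded at each fixed $t$, so earlier rounds contribute only constants.

**Lemma 1.** *For each player there is a random variable $\nu_t$, common to its actions, such that*
$$z_{t+1}(a)=\sqrt{\tfrac t{t+1}}\,\big(z_t(a)+\eta_t\chi_tz_t(a)^2\mathbf 1[a\text{ played}]-\nu_t\big),$$
*with $|\nu_t|=O(\eta_t)$ and $\mathbf E_t\nu_t=\eta_t\bar\ell_t+O(1/t)$.*

*Proof.* The optimality condition for (3) says that $z_t(a)-\eta_t\sum_{s<t}\hat\ell_s(a)$ does not depend on $a$. This gives the recursion. Normalization makes $\nu_t$ the solution of $f(\nu)=t/(t+1)$, where
$$f(\nu)=\sum_a\big(z(a)+\eta\chi z(a)^2\mathbf 1[a\text{ played}]-\nu\big)^{-2}$$
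is increasing on the interval where all bases are positive.

Let $a_t$ be the action played and $\Sigma=\sum_az(a)^{-3}\ge c$. For $w\ge0$ we have $|(1+w)^{-2}-1+2w|\le3w^2$ and $|(1+w)^{-3}-1|\le3w$. With $w=\eta\chi z(a_t)$, these give
$$f(0)=1-2\eta\chi/z(a_t)+O(\eta^2),\qquad f'(0)=2\Sigma+O(\eta).$$
Since $f''$ is bounded on $[-1/2,1/2]$, the solution is $\nu_t=\eta\chi/(z(a_t)\Sigma)+O(1/t)$. Taking its expectation finishes the proof. ∎

**Lemma 2.** *Fix disjoint blocks $B_1,\dots,B_r$ and reals $\theta_0,\dots,\theta_r$. Write $Z_u=Z(B_u)$ and $M=t^{\theta_0}\prod_{u=1}^rZ_u^{\theta_u}$. Call $u$ tame if $\theta_u\le0$ or $1\le\theta_u\le2$. If $Z_u\le\sqrt t$ for every $u$ that is not tame, then*
$$\frac{\mathcal LM}M=\theta_0+\sum_{u=1}^r\Big[\frac{\alpha\theta_u\sqrt t\,g(B_u)}{Z_u}-\frac{\theta_u}2+\frac{\theta_u(\theta_u-1)}2s(B_u)+O\Big(\frac1{Z_u}\Big)+\rho_u\Big]+O(t^{-1/2}),$$
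*where $|\rho_u|=O(Z_u/\sqrt t)$, and $\rho_u\le0$ for tame $u$.*

*Proof.* Let $\xi_u=\eta\chi\sum_{a\in B_u}z(a)^2\mathbf 1[a\text{ played}]/Z_u\ge0$, where $\chi$, and $\nu$ below, belong to the owner of $B_u$. Then
$$\mathbf E_t\xi_u=\frac\eta{Z_u}\sum_{a\in B_u}\ell(a),\qquad \mathbf E_t\xi_u^2=\frac{s(B_u)}t,\qquad \mathbf E_t\xi_u^3=O(\eta^3Z_u).$$
If $u$ is not tame, then $\xi_u\le1$. By Lemma 1, $M_{t+1}/M_t=(1+1/t)^{\theta_0-\sum_{u\ge1}\theta_u/2}\,\Pi_1\Pi_2$, where
$$\Pi_1=\prod_u(1+\xi_u)^{\theta_u},\qquad \Pi_2=\prod_u\Big(1-\frac{|B_u|\nu}{Z_u(1+\xi_u)}\Big)^{\theta_u}.$$
Put $\zeta=\eta^2\sum_uZ_u^{-1}+\eta^3$ and $D_u=(1+\xi_u)^{\theta_u}-1$. Taylor's theorem gives
$$D_u=\theta_u\xi_u+\tfrac12\theta_u(\theta_u-1)\xi_u^2+O(\xi_u^3).$$
The remainder is nonpositive for tame $u$. Let $\rho_u$ be $t$ times its conditional mean.

We also have $|D_u|\le C(\xi_u+\xi_u^2)$. Replacing $\chi$ by $2$ bounds this by a function of the owner's action alone, with mean $O(\eta/Z_u+\eta^2)$. Distinct blocks of one player satisfy $D_uD_w=0$, and the two players' actions are conditionally independent. Therefore
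$$\mathbf E_t\Pi_1=1+\sum_u\mathbf E_tD_u+O(\zeta),\qquad \mathbf E_t|\Pi_1-1|=O(\eta).$$
Next, $|\Pi_2-1|=O(\eta\sum_uZ_u^{-1})$. Using $(1+\xi_u)^{-1}=1+O(\xi_u)$ and Lemma 1,
$$\mathbf E_t\Pi_2=1-\sum_u\theta_u|B_u|\eta\bar\ell/Z_u+O(\zeta).$$
Finally, $\mathbf E_t|(\Pi_1-1)(\Pi_2-1)|=O(\zeta)$. Combining these estimates and expanding the deterministic factor proves the claim. ∎

The next lemma is a one-step form of the standard regret analysis.

**Lemma 3.** *For $x\in\mathcal P_m$, let $\phi_t^x=\sum_a\big(x(a)z_t(a)+1/z_t(a)\big)$. For any losses in $[0,2]$,*
$$\mathbf E_t\big[\sqrt{t+1}\,\phi^x_{t+1}\big]\le\sqrt t\,\phi_t^x-\alpha(x_t-x)^\top\ell_t+C/\sqrt t,$$
*where $C$ depends only on $\alpha$ and $m$. The same holds for the column player.*

*Proof.* By Lemma 1, the conditional mean increment of $\sqrt t\,z(a)$ is $\alpha g(a)+O(t^{-1/2})$. By Lemma 2 with one tame block, that of $\sqrt t/z(a)$ is at most $-\alpha x_t(a)g(a)+O(t^{-1/2})$. Neither estimate uses the game. Now sum over $a$, noting that $(x_t-x)^\top g=(x_t-x)^\top\ell$. ∎

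Let $\Phi_t=\phi_t^{x_\star}+\phi_t^{y_\star}$, $p_t=x_t(I^c)$, and $p'_t=y_t(J^c)$. Lemma 3 and (1) give
$$\mathbf E_t\big[\sqrt{t+1}\,\Phi_{t+1}\big]\le\sqrt t\,\Phi_t-\alpha\Delta_{\min}(p_t+p'_t)+C/\sqrt t.\tag{8}$$
In particular, $\sup_t\mathbf E\Phi_t<\infty$.

**Lemma 4.** *The maximizer $(k_\star,h_\star)$ defining $\lambda$ satisfies $0<k_\star<h_\star-1$, and $\nabla Q(k_\star,h_\star)=(2d,d)$ for some $d>1/2$. Every number in $(1,\lambda)$ equals $2k+h$ for some pair with $0<k<h-1$ and $Q(k,h)<0$.*

*Proof.* Recall that $0<\sigma\le\sigma'<1$. The point $(0,h_0)$ with $h_0=1+1/\sigma'$ lies on the ellipse. The gradient there is $(1+\sigma/2,(1+\sigma')/2)$, which is not parallel to $(2,1)$, so $\lambda>h_0$. By convexity,
$$0=Q(k_\star,h_\star)\ge\tfrac12(1+\sigma')(\lambda-h_0)-(\sigma'-\sigma/2)k_\star.$$
Hence $k_\star>0$.

The Lagrange condition gives $2d=1+\sigma(k_\star+1/2)>1$ and $d=\sigma'(h_\star-1/2)-1/2$. Thus $\sigma'(h_\star-1/2)>1$ and $h_\star>3/2$. From $Q(k_\star,h_\star)=0$ we get
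$$k_\star\le\tfrac12h_\star\big(1-\sigma'(h_\star-1)\big)<h_\star/4<h_\star-1.$$
For the last claim, use the open segment from $(0,1)$, where $Q=-1/2$, to $(k_\star,h_\star)$. ∎

## B Proof of the Upper Bounds in Theorem 1

For count vectors $X,Y$, let $\Gamma_G(X,Y)=\max_i(GY)(i)-\min_j(G^\top X)(j)$. Let $\Gamma_G^0$ be the same expression restricted to $i\in I$ and $j\in J$. Both are positively homogeneous, subadditive, and $1$-Lipschitz in $\ell_1$. The regret $\mathcal R_T(G)$ is $\Gamma_G$ evaluated at the expected action counts.

**The algorithm.** There are three phases, with parameters $\varepsilon$, $T_1$, $\kappa\ge1$, and $(x^\circ,y^\circ)$.

1. Sample each entry $\lceil8\varepsilon^{-2}\ln T\rceil$ times. Raise an alarm if some empirical mean differs from the entry of $A$ by more than $\varepsilon/2$.
2. For $T_1$ rounds, draw actions from $x^\circ\times y^\circ$. Raise an alarm as soon as, for some $(i,j)$, the sum of $r_t-A(i,j)$ over the plays of $(i,j)$ in this phase has absolute value at least $\kappa\sqrt T$.
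3. For the remaining $T_2$ rounds, run fresh copies of Tsallis-INF on $I$ and $J$.

After an alarm, run fresh copies of Tsallis-INF on the whole game until round $T$. Let $(X^G,Y^G)$ be the expected counts of Phase 3 under $G$, given that it is reached. Let $\varepsilon_0>0$ be a small constant, fixed below.

For (a), take $\varepsilon=\varepsilon_0$ and $(x^\circ,y^\circ)=(x_\star,y_\star)$. Phase 2 lasts until round $T$, so $T_2=0$.

For (b), take $\varepsilon=\varepsilon_0/\ln T$, $T_1=\lfloor T/(2\ln T)\rfloor$, and $\kappa=1$. We have $\Gamma_A^0(X^A,Y^A)=O(\sqrt T)$. By Hoffman's bound, $(X^A,Y^A)$ is within $O(\sqrt T)$ of $T_2(\hat x,\hat y)$ for an equilibrium $(\hat x,\hat y)$ of the restricted game. By closedness, this is an equilibrium of $A$. Set
$$x^\circ=x_\star-(X^A-T_2\hat x)/T_1,\qquad y^\circ=y_\star-(Y^A-T_2\hat y)/T_1.$$
For large $T$, these are distributions on $I$ and $J$ with $x^\circ\ge x_\star/2$ and $y^\circ\ge y_\star/2$.

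In both cases, $\varepsilon T_2+\sqrt{T_2}\le4\varepsilon_0T_1$ for large $T$.

**Regret on $A$.** By the maximal Azuma–Hoeffding inequality, an alarm has probability at most $2mn\big(1/T+e^{-\kappa^2T/(2T_1)}\big)$.

In (a), the expected counts of Phase 2 are a multiple of $(x_\star,y_\star)$ and contribute nothing. Hence $\mathcal R_T(A)=O(\ln T+\sqrt Te^{-\kappa^2/2})$.

In (b), alarms have probability $O(1/T)$, so ignoring them changes the expected counts by $O(1)$. Phases 2 and 3 then have expected counts $T_1(x_\star,y_\star)+T_2(\hat x,\hat y)$, which contribute nothing. Only Phase 1 remains, so $\mathcal R_T(A)=O(\ln^3T)$.

**Regret on an arbitrary $G$.** Phase 1 and the play after an alarm contribute $O(\sqrt T)$. If some entry of $G-A$ exceeds $\varepsilon$ in absolute value, Phase 2 is reached with probability at most $2/T$, and we are done.

Otherwise, condition on reaching Phase 2. Let $n_1$ be its expected length and $\pi$ the probability that it ends without an alarm, so that $\pi T_1\le n_1$. Let $\delta=\max_{I\times J}|G-A|$. Wald's identity at an entry attaining this maximum gives $c\delta n_1\le\kappa\sqrt T+2$.

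Up to $O(\sqrt T)$, the expected counts of Phases 2 and 3 are
$$(X,Y)=n_1(x_\star,y_\star)+\pi(X^G,Y^G).$$
They satisfy $\Gamma_G^0(X,Y)\le2\delta n_1+O(\sqrt T)=O(\kappa\sqrt T)$.

It remains to show that actions outside $I$ and $J$ do not increase this gap. We have
$$\Gamma_A^0(X^G,Y^G)\le C\sqrt{T_2}+2\varepsilon T_2\le C\varepsilon_0T_1.$$
In (b), Hoffman's bound and closedness then give $(AY^G)(i)\le vT_2+C\varepsilon_0T_1$ for every row $i$. In (a), this is trivial because $Y^G=0$. Hence, for $i\notin I$,
$$x_\star^\top GY-(GY)(i)\ge\Delta_{\min}n_1-C\varepsilon_0\pi T_1-2\varepsilon(n_1+\pi T_2)\ge(\Delta_{\min}-C\varepsilon_0)n_1.$$
Here $C$ does not depend on $\varepsilon_0$, so a small $\varepsilon_0$ makes the right side nonnegative. The same argument applies to columns, and thus $\Gamma_G(X,Y)=\Gamma_G^0(X,Y)$.

The worst-case regret is therefore at most $C_0\kappa\sqrt T$, with $C_0$ depending only on $A$. For $K\ge C_0$ this proves (b). Taking $\kappa=K/C_0$ proves the upper bound in (a). ∎

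## C Proof of Theorem 2

By symmetry, assume $v\ge0$. We show that, for every $b\in[0,1/3]$ with $4-6b<\lambda$,
$$\sum_{t\le T}t^{-b}\,\mathbf E[p_t+p'_t]=O(\ln T).\tag{9}$$
By (5), $(Ay_t)(i)\le v+2p'_t$ for all $i$, and $(A^\top x_t)(j)\ge v-2p_t$ for all $j$. Each regret is therefore at most $2\sum_t\mathbf E[p_t+p'_t]$. The proof of Lemma 4 gives $\lambda>2$, so $\beta<1/3$, and (9) implies the theorem.

**The potential.** Put $\kappa=1/2-b$, so that $6\kappa+1<\lambda$. By Lemma 4, choose $k,h$ with
$$0<k<h-1,\qquad q:=-Q(k,h)>0,\qquad 3\kappa<\mu:=k+\frac{h-1}2<4\kappa.$$
For $i\notin I$, let $U_i=\sqrt t/z(i)$. Define
$$U=\max\Big\{1,\max_{i\notin I}U_i\Big\},\quad W=Z(J),\quad H_1=\Big(B_0+\sum_{i\notin I}U_i^k\Big)W^{h-1},\quad H_2=\sum_{i\notin I}U_i^\mu.$$
Define $U'$, $W'=Z(I)$, $H_1'$, and $H_2'$ by exchanging the players, and let $S=W+W'$. Then $cS\le\Phi\le CS$, $tp\le mU^2$, and $tp'\le nU'^2$. With constants $B_0\ge1$ and $\varepsilon>0$ chosen below, set
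$$V=S\,(H_1+H_1'+\varepsilon H_2+\varepsilon H_2'),\qquad \Psi=t^\kappa(1+t^{-1/9})\Phi,\qquad F=\min\{V,\Psi\}.$$
We claim that, for large $t$,
$$\mathcal LF\le-c\,t^{1-b}(p+p')+C\Phi.\tag{10}$$
Dividing by $t$ and summing gives (9), since $F\ge0$ and $\mathbf E\Phi_t=O(1)$. It suffices to prove (10) for whichever of $V$ and $\Psi$ attains the minimum at time $t$.

**Case 1: $\Psi<V$.** Write $\Psi=w_t\sqrt t\,\Phi$ with $w_t=t^{-b}(1+t^{-1/9})$. Since $w_t-w_{t+1}\ge ct^{-b-10/9}$, inequality (8) gives
$$\mathcal L\Psi\le t^{1-b}\big(-c(p+p')+Ct^{-1/2}-c\,\Phi\,t^{-1/2-1/9}\big).$$
This implies (10) if $\Phi>t^{1/8}$, or if $p+p'>C_1/\sqrt t$ for a suitable constant $C_1$.

If neither holds, then $U,U'=O(t^{1/4})$ and $W,W'=O(t^{1/8})$, so $V=O(t^{\mu/4}\Phi)$. Since $\mu<4\kappa$, this contradicts $\Psi<V$ for large $t$.

**Case 2: $V\le\Psi$.** Now $H_1$, $H_1'$, $\varepsilon H_2$, and $\varepsilon H_2'$ are $O(t^\kappa)=o(t^{\mu/3})$. All $o(\cdot)$ terms below are uniform over the states in this case. It follows that $U=o(t^{1/3})$ and
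$$(UW)^{h-1}=U^kW^{h-1}\cdot U^{h-1-k}=o\big(t^{(h-1)/2}\big).$$
The same holds for the primed variables. Hence
$$U,U'=o(t^{1/3}),\qquad UW,\,U'W'=o(\sqrt t),\qquad (U+U')(p+p')=o(1).\tag{11}$$

For $i\notin I$, let $\gamma_i=\sum_{j\in J}y_t(j)(v-A(i,j))$. By (5) its terms are nonnegative, and $y_t(j)\ge W^{-2}$ for $j\in J$. Hence $\Delta_{\min}W^{-2}\le\gamma_i\le2$.

By (5) again, every row has $\ell(i)\ge1-v-2p'$, and rows in $I$ have $\ell(i)\le1-v$. Rows outside $I$ have $\ell(i)=1-v+\gamma_i+O(p')$ and total weight $O(p)$ in $\bar\ell$. Together with the corresponding facts for columns, this gives
$$\begin{gathered}g(i)=\gamma_i+O(p+p'),\qquad s(i)\le\sigma+\gamma_i+O(p')\qquad(i\notin I),\\ g(I)\le Cp',\qquad g(J)\le Cp,\qquad 0\le s(J)\le\sigma'.\end{gathered}\tag{12}$$

*The drift of $SH_1$.* Apply Lemma 2 to $U_i^kW^h$ and $U_i^kW^{h-1}W'$, using (11) and (12). The contributions to $\mathcal LM/M$ are bounded as follows.

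- The factor $U_i^k=t^{k/2}z(i)^{-k}$ contributes at most $k+\frac\sigma2k(k+1)+\gamma_i(C-\alpha kU_i)+o(1)$.
- The factor $W^h$ contributes at most $-\frac h2+\frac{\sigma'}2h(h-1)+C(1+\sqrt t\,p)/W+o(1)$.
- The factor $W^{h-1}W'$ contributes at most the bound for $W^h$ plus $C(1+\sqrt t\,p')/W'$. Here we use $(h-1)(h-2)\le h(h-1)$.

By (11), $\sqrt t\,p/W=o(U/W^2)$. Adding the two monomials and using $S\ge W$,
$$\mathcal L(SU_i^kW^{h-1})\le SU_i^kW^{h-1}\Big[-q+\gamma_i(C-\alpha kU_i)+\frac CW+o\Big(1+\frac U{W^2}\Big)\Big]+CU_i^kW^{h-1}\sqrt t\,p'.$$
The same bound holds for $SW^{h-1}$, with $U_i^k$ replaced by $1$ and no $\gamma_i$ term, because $Q(0,h)\le-q$. Moreover,
$$\sum_{i\notin I}U_i^k\gamma_i(C-\alpha kU_i)\le C_2-c\,U^{k+1}/W^2,$$
where $C_2$ does not depend on $B_0$.

Fix $B_0\ge\max\{1,4C_2/q\}$. Then $H_1$ is of order $U^kW^{h-1}$. Using $H_1=O(t^\kappa)$ in the last term, we obtain
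$$\mathcal L(SH_1)\le SH_1\Big[-\frac q2+\frac CW-\frac{cU}{W^2}\Big]+Ct^{1-b}p'.$$
The bracket exceeds $-q/4$ only if both $W$ and $U$ are $O(1)$. Therefore
$$\mathcal L(SH_1)\le-c\,SU^kW^{h-1}+CS+Ct^{1-b}p'.\tag{13}$$

*The drift of $SH_2$.* Lemma 2 applied to $U_i^\mu W$ and $U_i^\mu W'$ gives
$$\mathcal L(SU_i^\mu)\le SU_i^\mu\big(C-cU_i/W^2\big)+CU_i^\mu\sqrt t\,(p+p').$$
If $U_i>(2C/c)W^2$, half of the negative term absorbs the constant $C$. Otherwise, $U_i^\mu=U_i^kU_i^{(h-1)/2}=O(U^kW^{h-1})$. Hence
$$\mathcal L(SH_2)\le CSU^kW^{h-1}-c\,SU^{\mu+1}/W^2+CH_2\sqrt t\,(p+p').\tag{14}$$
When $U=1$, the negative term in (14) is covered by enlarging the first term.

*Conclusion.* Inequalities (13) and (14) also hold with the players exchanged. Indeed, exchanging $\sigma$ and $\sigma'$ does not increase $Q(k,h)$, since $\sigma\le\sigma'$ and $k(k+1)<h(h-1)$.

The constants in (13) and (14) do not depend on $\varepsilon$. Choose $\varepsilon$ so that $\varepsilon$ times the first term of (14) is at most half the size of the negative term of (13). Considering $W^2\ge U$ and $W^2<U$ separately shows that
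$$SU^kW^{h-1}+SU^{\mu+1}/W^2\ge U^kW^h+U^{\mu+1}/W\ge U^{\mu+1/2}.$$
Consequently,
$$\mathcal LV\le-c\big(U^{\mu+1/2}+U'^{\,\mu+1/2}\big)+CS+Ct^{1-b}(p+p').$$
By (11), $t^{1-b}p\le mt^{-b}U^2\le mU^{2-3b}$, and $2-3b=3\kappa+1/2<\mu+1/2$. The same holds for $p'$. The negative term thus absorbs any fixed multiple of $t^{1-b}(p+p')$, up to an additive constant. This proves (10). ∎

## D Proof of Theorem 3

The game (7) is a pure-block game with $I=\{1\}$ and $J=\{1,2\}$, so Theorem 2 gives the upper bound. In this appendix, write
$$p_t=x_t(2),\qquad q_t=y_t(2),\qquad U_t=\sqrt{tp_t},\qquad W_t=q_t^{-1/2}.$$
Then $\mathrm{Reg}_T=\delta\sum_t\mathbf E[p_tq_t]\ge0$ and $\mathrm{Reg}'_T=\delta\sum_t\mathbf E[p_t(1-q_t)]\ge\delta/4$. It suffices to show that $\mathrm{Reg}'_T\ge T^{(4-\lambda)/6-o(1)}$.

For the second row, $s=\sigma+2\alpha^2\delta q$ and $0\le g\le\delta q$, with $g\ge\delta q/2$ when $p\le1/2$. For the second column, $s=\sigma'-2\alpha^2\delta p$ and $-\delta p\le g\le0$.

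We first show that an excursion starts with constant probability.

**Lemma 5.** *Fix $0<a_1<a_2<1$ and $M\ge1$. There are $c,C>0$ such that, for all large $T$, some integer $T_0\in[T^{a_1},T^{a_2}]$ has the following property. With probability at least $c$, there is a time $\tau\in[T_0,CT_0]$ with*
$$M\le U_\tau\le W_\tau\le\ln T_0.$$

*Proof.* **Choice of $T_0$.** Lemma 2 gives $\mathcal LW\le C$. Since $\sigma'<1$, it also gives $\mathcal L(W^2)\le C-cW^2$, so $\sup_t\mathbf EW_t^2<\infty$. It further gives $\mathcal LU\le U(C-\alpha Ug)$, with $g$ that of the second row. Treating $p\le1/2$ and $p>1/2$ separately, we get
$$\mathcal LU\le-U+CW^2+C\sqrt t\,p.$$
By (9) with $b=1/3$, the series $\sum_t\mathbf Ep_t/\sqrt t$ converges. Hence $\sum_{t\le T}\mathbf EU_t/t=O(\ln T)$, and some $T_0\in[T^{a_1},T^{a_2}]$ has $\mathbf EU_{T_0}=O(1)$.

For the row player, put
$$X_t=\sqrt t\,\big(z_t(2)-z_t(1)\big)=\alpha\sum_{s<t}\big(\hat\ell_s(2)-\hat\ell_s(1)\big).$$
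When $X_t\ge0$, we have $1\le z_t(1)\le\sqrt2$, so
$$X_t/t\le1/U_t\le X_t/t+\sqrt{2/t}.\tag{15}$$
When $X_t<0$, we have $1/U_t\le\sqrt{2/t}$. Since $\hat\ell_s\ge0$ and $\mathbf E\hat\ell_s(2)\le2$, it follows that $\mathbf E[1/U_t]=O(1)$.

By Markov's inequality, there is a constant $K_0$ such that $U_{T_0}$, $1/U_{T_0}$, and $\Phi_{T_0}$ are all at most $K_0$ with probability at least $1/2$. Condition on such a history. For large $T$, (15) gives $T_0/(2K_0)\le X_{T_0}\le K_0T_0$.

**A change of measure.** Let $\zeta=1/(5\max\{K_0,M\})$, and let $\tau'$ be the first $t\ge T_0$ with $X_t\le\zeta T_0$. Define a law $P'$ as follows. From round $T_0$ on, the row action is always $1$, and entry $(1,2)$ has mean $v+D/\sqrt{T_0}$ for a constant $D$ chosen below. Both players continue to update by (3).

Under $P'$ and before $\tau'$, each round decreases $X_t$ by an amount in $[0,2]$. For large $T$, its conditional mean is at least $\alpha(1-v)/2$. Thus $\tau'\le C_3T_0$ with probability at least $3/4$, for an integer $C_3$ independent of $D$. On this event, at least $\zeta T_0/3$ rounds in $[T_0,\tau')$ have $X_t\le2\zeta T_0$. By (15), $U_t\ge M$ in those rounds.

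Put $\tau''=\min\{\tau',C_3T_0\}$. By (15), $U_t\le M':=C_3/\zeta$ for all $t\in[T_0,\tau'')$.

Under $P'$, the column player faces a gap of $D/\sqrt{T_0}$ in favor of column 1. Apply Lemma 3 with comparator $e_1$, for which $\phi^{e_1}_{T_0}\le C\Phi_{T_0}$. Optional stopping gives
$$\mathbf E'\sum_{T_0\le t<\tau''}q_t\le CT_0/D,$$
with $C$ independent of $D$. For large $D$, with probability at least $3/4$, fewer than $\zeta T_0/3$ of these rounds have $W_t\le M'$. Hence the event $\mathcal A$ that $M\le U_t\le W_t$ for some $t\in[T_0,\tau'')$ has $P'(\mathcal A)\ge1/2$.

Each round before $\tau''$ adds at most $-\ln(1-p_t)+CD^2/T_0=O(1/T_0)$ to the relative entropy of $P'$ with respect to the true conditional law $P$. The total is $O(1)$. The data-processing inequality gives
$$P'(\mathcal A)\ln\frac1{P(\mathcal A)}\le\mathrm{KL}(P'\|P)+\ln2,$$
so $P(\mathcal A)\ge c$.

Finally, remove the conditioning. Since $\mathcal LW\le C$ and $\mathbf EW_{T_0}=O(1)$, the maximal inequality for nonnegative supermartingales shows that $W_t$ exceeds $\ln T_0$ on $[T_0,C_3T_0]$ with probability $O(1/\ln T_0)$. This tends to zero. ∎

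The rest of the proof is an exponential tilting argument, as in the lower bound of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998).

**A region of weak interaction.** For $L\ge2$, call round $t$ *free* if
$$U_t\ge L,\qquad W_t^2\ge LU_t,\qquad W_t\le t^{1/6}.$$
In a free round, each of $1/U$, $1/W$, $U/\sqrt t$, $W/\sqrt t$, $U/W^2$, and $U^2/(\sqrt t\,W)$ is at most $1/L$. These quantities bound the $g$ terms and the error terms in Lemma 2, as well as the deviations of $s$ from $\sigma$ and $\sigma'$. Hence, for any fixed $(k_1,h_1)$,
$$\mathbf E_t\big[(U_{t+1}/U_t)^{k_1}(W_{t+1}/W_t)^{h_1}\big]=(1+1/t)^{Q(k_1,h_1)+O(1/L)}.\tag{16}$$

Fix a small $\varepsilon>0$. With the notation of Lemma 4, set
$$(k,h)=(k_\star-\varepsilon,h_\star),\qquad u=\sigma\varepsilon/3,\qquad d_1=2d-3u.$$
Then $\nabla Q(k,h)=(d_1,d)$ and $Q(k,h)=O(\varepsilon)$. Choose $L$ so large that the error in the exponent of (16) is at most $u^2/4$ at the five pairs $(k,h)$, $(k\pm u,h)$, and $(k,h\pm u)$.

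Put $\Lambda=8^{1/u}$ and $a=1-1/(6(d+\varepsilon))$. Apply Lemma 5 with $M=\Lambda^3L$, $a_1=(1-\varepsilon)a$, and $a_2=a$. Let $\tau$ be the first time it provides, and condition on the history before round $\tau$. Let $T_1=\lfloor T_0^{1/a}\rfloor\le T$.

**The tilted law.** Define $\tilde P$ by reweighting the conditional law of each round in proportion to $U_{t+1}^kW_{t+1}^h$. The reweighting starts at $\tau$ and stops at the first round that is not free, or at $T_1$.

Since $Q$ is quadratic and $\sigma,\sigma'\le1$, equation (16) shows that the four stopped processes
$$(U_t/U_\tau)^{\pm u}(t/\tau)^{\mp ud_1-u^2},\qquad (W_t/W_\tau)^{\pm u}(t/\tau)^{\mp ud-u^2}$$
are nonnegative $\tilde P$-supermartingales starting at $1$. With $\tilde P$-probability at least $1/2$, none of them exceeds $8$. Call this event $\mathcal E$. On $\mathcal E$, up to and including the stopping time,
$$\begin{aligned}\Lambda^{-1}(t/\tau)^{d_1-u}&\le U_t/U_\tau\le\Lambda(t/\tau)^{d_1+u},\\ \Lambda^{-1}(t/\tau)^{d-u}&\le W_t/W_\tau\le\Lambda(t/\tau)^{d+u}.\end{aligned}\tag{17}$$

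These bounds force every such round to be free:

- Since $d_1>u$, we have $U_t\ge M/\Lambda\ge L$.
- Since $2(d-u)=d_1+u$, we have $W_t^2/U_t\ge\Lambda^{-3}W_\tau^2/U_\tau\ge L$.
- Since $\tau\ge T_0\ge t^a$ and $u<\varepsilon$, we have $W_t\le\Lambda(\ln T_0)\,t^{(d+u)/(6(d+\varepsilon))}\le t^{1/6}$ for large $T$.

So on $\mathcal E$ the process stops only at $T_1$.

**The cost of the excursion.** In what follows, the constants in $O(\varepsilon)$ depend only on $\alpha$ and $v$, and $T$ is large. We have $T_1/\tau=T^{1/(6d)+O(\varepsilon)}$. On $\mathcal E$, (17) gives
$$U_t=T^{1/3+O(\varepsilon)},\qquad W_t=T^{1/6+O(\varepsilon)}\qquad(T_1/2\le t\le T_1).$$
By (16), the likelihood ratio on $\mathcal E$ is
$$\frac{d\tilde P}{dP}=\Big(\frac{U_{T_1}}{U_\tau}\Big)^k\Big(\frac{W_{T_1}}{W_\tau}\Big)^h\Big(\frac{T_1}\tau\Big)^{O(\varepsilon)}=T^{\lambda/6+O(\varepsilon)}.$$
Thus $\mathcal E$ has true conditional probability at least $T^{-\lambda/6-O(\varepsilon)}$.

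On $\mathcal E$ we have $q_t\le1/4$ throughout, and $\sum_{T_1/2\le t\le T_1}p_t\ge T^{2/3-O(\varepsilon)}$. Together with Lemma 5, this gives
$$\mathrm{Reg}'_T\ge T^{2/3-\lambda/6-O(\varepsilon)}$$
for all sufficiently large $T$. Letting $\varepsilon\to0$ completes the proof. ∎
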